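# Geometric Minimisers for Variational Problems on Graphons

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimisation of the homomorphism density of a single graph $H$ over graphons of a fixed edge density. To our knowledge, every solved instance has a step graphon among its minimisers. Recent neural experiments of Kim, Baek, Lee and Yang suggest that the optimum can instead depend on distances on a circle. We prove that such optima exist, in every dimension. There is a rational density $p$ such that, for each $d\ge1$, some graph $H$ has a unique minimiser at density $p$, given by an explicit formula in the Poisson kernel of the $d$-dimensional torus. In particular, no stochastic block model is optimal for $H$. This follows from a general theorem that realises a large class of kernels inside unique minimisers. The proof combines a rigid six-block optimum just above the Turán density $2/3$, an operator identity that removes negative coefficients from sums of squares, and a weighting that turns sums of densities into products.

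## 1 Introduction

Numerical search is beginning to suggest new kinds of extremal structure. A basic testing ground is the generalised Turán problem
$$\textbf{(P1)}\qquad \min_{W:\ t(K_2,W)=p} t(H,W),$$
which asks how few copies of $H$ a large graph of edge density $p$ can contain. Its known solutions are step graphons: complete multipartite for cliques [Ra, Re], constant for graphs with Sidorenko's property, and balanced complete multipartite for many further graphs at $p=1-1/k$ [BDLP, IKY, K]. Other minimisers sometimes exist [PR], but they tie with a step graphon.

Kim, Baek, Lee and Yang [KBLY] attacked (P1) with implicit neural representations. For a six-vertex graph $H_6$, they found candidates whose edge probabilities seem to depend on a circular distance. This raises a structural question. Can one graph and one density constraint force a continuous geometry, so that no step graphon is optimal?

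We show that they can. Three difficulties have to be overcome. First, we must minimise over all graphons, with no constraint available except the edge density. We construct a combination of chordal graphs that fixes six blocks exactly and leaves the edges between some of them free. Second, continuous structures are normally forced by sums of squares of densities, and these have negative coefficients. We find a polynomial in integral operators, with positive coefficients, that does not see the structure we wish to force. Adding multiples of it removes the negative coefficients. Third, disjoint unions give products of densities, and not sums. We use weights that make the relevant logarithms almost linear.

The result is a realisation theorem (Theorem 3.1). At one fixed density $p$, every *admissible* kernel is written into the unique minimiser of some graph. We apply it to two families. Poisson kernels give unique minimisers carrying tori of any dimension (Theorem 4.1). Step kernels show that a fixed rectangle of a unique minimiser can approximate any prescribed pattern (Theorem 4.2). Related work and limitations are discussed in §A and §B, and the proofs are in §C–§G.

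## 2 Background

Graphs are finite and simple unless called multigraphs. A *graphon* is a symmetric measurable $[0,1]$-valued function on the square of a standard probability space, and
$$t(F,W)=\int\prod_{uv\in E(F)}W(x_u,x_v)\prod_{v\in V(F)}dx_v,\qquad p(W)=t(K_2,W).$$
A *pull-back* of $W$ is a graphon $W(\pi(x),\pi(y))$ with $\pi$ measure-preserving. We call $W$ the *unique minimiser* of a problem if it is a minimiser and every minimiser is a pull-back of it. Null sets are ignored throughout.

**Kernels and forcing.** A *kernel* is a bounded measurable real function of two variables. Products and powers of kernels are those of integral operators. For a bipartite multigraph $F$ with specified sides and a kernel $G$ on $\Omega_1\times\Omega_2$, the density $t(F,G)$ is defined as above. We call a kernel $Z$ on $\Omega^2$ *finitely forcible* if the following holds for some $s$. Whenever $t(F,G)=t(F,Z)$ for all such $F$ with at most $s$ edges, we have $G(x,y)=Z(\varphi(x),\pi(y))$ for measure-preserving maps $\varphi,\pi$.

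**Standard facts.** We use the following; see [L] for the graphon language.

- **(F1)** The space of graphons is compact in the cut distance, and each $t(F,\cdot)$ is continuous.
- **(F2)** If $p=p(W)\ge2/3$, then $t(K_4,W)\ge p(2p-1)(3p-2)$ [MM]. If $F$ is 4-colourable, then $t(F,W)\ge t(K_4,W)^{v(F)^4}$, by Hölder's inequality.
- **(F3)** If $p(W)\to2/3$ and $t(K_4,W)\to0$, then $W$ is within $o(1)$ in $L^1$ of a balanced complete tripartite graphon. This is Erdős–Simonovits stability [Si].
- **(F4)** A polynomial identity between rooted densities that holds for one kernel also holds for any other kernel with the same densities of all multigraphs up to a suitable size. To see this, integrate its square, as in [LSo, LSz].

## 3 Graphs with prescribed minimisers

**Target graphons.** The construction depends on rational numbers $0<\xi<1/10$ and $1/2<a<b<1$, where $a$ and $b$ are squares of rationals. For $i,j,\lambda\in[3]$ put
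$$r_{ij}=\begin{cases}b&i=j\\ a&i\ne j,\end{cases}\qquad \chi_i(\lambda)=\begin{cases}2&i=\lambda\\-1&i\neq\lambda,\end{cases}\qquad y_0=\frac{1-\xi}3,\qquad \varepsilon=\min\Big\{\frac18,\frac{1-b}2\Big\}.$$
Let $T:\Omega^2\to[-1,1]$ be a symmetric kernel with $T1=0$. The graphon $W_T$ has three parts $X_i=\Omega^3$ of mass $\xi/3$ and three parts $Y_j=\Omega\times[3]$ of mass $y_0$. Write $X=X_1\cup X_2\cup X_3$. Set $W_T=0$ on $X\times X$ and on each $Y_j\times Y_j$, and $W_T=1$ between different parts $Y_j$. For $x=(x_1,x_2,x_3)\in X_i$ and $(y,\lambda)\in Y_j$, set
$$W_T\big(x,(y,\lambda)\big)=r_{ij}+\varepsilon\sqrt{r_{ij}}\;\chi_i(\lambda)\,T(x_j,y).\tag{1}$$
The case $T=0$ is a six-step graphon $W_0$. Every $W_T$ has edge density
$$p=6y_0^2+2\xi y_0(2a+b).$$

We call $T\ne0$ *admissible* if:

- **(A1)** the only $u\in L^1(\Omega)$ with $Tu=0$ are the constants;
- **(A2)** $t(F,T)$ is rational for every graph $F$;
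- **(A3)** $Z=T^{27}$ is finitely forcible, and $y\mapsto\int Z(x,y)^2dx$ takes finitely many values.

**Theorem 3.1.** *The numbers $\xi,a,b$ can be chosen so that the following holds. For every admissible $T$, there is a graph $H$ of chromatic number four for which $W_T$ is the unique minimiser of* (P1) *at density $p$.*

The rest of this section describes the ingredients and deduces the theorem from them.

**Coarse structure.** Consider a graphon $W$ with a partition into sets $X_1,X_2,X_3,Y_1,Y_2,Y_3$ of positive measure. For $x\in X$, let $r_j(x)$ be the average of $W(x,\cdot)$ on $Y_j$, and let $\bar r_{ij}$ be the average of $r_j(x)$ on $X_i$. We call $W$ *structured* if it has the same zero and one blocks as $W_0$ and every $\bar r_{ij}\ge1/2$.

Let $\theta$ be the vector of the six part sizes and the nine numbers $\bar r_{ij}$, and let $W_\theta$ be the step graphon with these parameters. Write $\theta_0$ for the parameters of $W_0$. With all points uniform in their parts, define
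$$h_i(y_1,y_2,y_3)=\mathbb E_{x\in X_i}\prod_{j=1}^3W(x,y_j)\qquad(y_j\in Y_j),$$
$$U=\sum_i\operatorname{Var}h_i,\qquad V=\sum_{i,j}\operatorname{Var}_{x\in X_i}r_j(x),\qquad D=|\theta-\theta_0|^2+U+V.$$
Since the coordinates $x_j$ in (1) are independent, $D(W_T)=0$.

A *typed density* of a graph is its density integral with each vertex restricted to a prescribed part. A graph is *chordal* if it has no induced cycle of length at least four.

**Lemma 3.2.** *For a chordal graph $G$, any typed density of $G$ in a structured $W$ differs from that in $W_\theta$ by at most $C_G(U+V)$ times the product of the sizes of the prescribed parts.*

The group $S_3$ acts on the parameters by permuting the indices of the $X_i$ and the $Y_j$ simultaneously.

**Proposition 3.3.** *There exist $\xi,a,b$ as above, a constant $c>0$, a compact interval $I\subset(2/3,1)$ containing $p$, and a functional*
$$J_0(W)=\psi(p(W))+\sum_{G\in\mathcal G}a_G\log t(G,W)\quad\text{on}\quad\mathcal D=\{W:p(W)\in I\}$$
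*with the properties below. Here $\psi$ is continuous, $\mathcal G$ is a finite set of 4-colourable chordal graphs containing $K_3$ and $K_4$, and the $a_G$ are positive rationals.*

1. *Let $\Psi$ be any real linear combination of functions $\log t(F,\cdot)$ with $F$ 4-colourable. For all small $\tau>0$, every minimiser $W$ of $J_0+\tau\Psi$ on $\mathcal D$ is structured and satisfies $J_0(W)\ge J_0(W_0)+cD(W)$.*
2. *Every rational $S_3$-invariant linear form in $\theta-\theta_0$ is a rational combination of the differentials at $\theta_0$ of $\log t(K_j,W_\theta)$, $j=2,3,4$.*

We fix these $\xi,a,b$ from now on.

**Frames and diagrams.** A *frame* is a pair of points $Q=(q_1,q_2)$. For a graphon $W$, put
$$d\nu(Q)=W(q_1,q_2)\,dQ,\qquad d\mu_Q(u)=W(u,q_1)W(u,q_2)\,du,$$
and let $\operatorname{cod}(u,v,w)=\int W(u,z)W(v,z)W(w,z)\,dz$. For a positive integer $N$, define four symmetric kernels on the space with measure $\mu_Q$:
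$$A_0(u,v)=W(u,v),\qquad A_1(u,v)=W(u,v)\left(\frac{\operatorname{cod}(u,q_1,q_2)\operatorname{cod}(v,q_1,q_2)}{y_0b\cdot\xi a^2b}\right)^{N},$$
$$A_2(u,v)=W(u,v)\left(\frac{\operatorname{cod}(u,v,q_2)}{y_0b}\right)^N,\qquad A_3(u,v)=W(u,v)\left(\frac{\operatorname{cod}(u,v,q_1)}{y_0b}\right)^N.$$
For a bipartite graph $F$ with edges labelled by $0,1,2,3$, let $t_Q(F)$ be the integral, against $\mu_Q$ at each vertex, of the product of the corresponding kernels.

In a structured graphon, a frame is *visible* if its points lie in two different parts $Y_j$. For $Q\in Y_2\times Y_3$, the measure $\mu_Q$ lives on $X\cup Y_1$. If moreover $D=0$, then for $x\in X_i$ and $y\in Y_1$,
$$A_k(x,y)=w_k(i)\,W(x,y),\qquad w_k(i)=\begin{cases}1&k\in\{0,i\}\\(a/b)^N&\text{otherwise.}\end{cases}\tag{2}$$

**Lemma 3.4.** *There are $N$ and a rational $\beta>0$ with the following property. Put*
$$L=\beta A_0^6+\sum_{\sigma\in S_3}A_{\sigma(1)}^2A_{\sigma(2)}^2A_{\sigma(3)}^2,\qquad R=LA_0L.$$
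*In any $W_T$, at any visible frame, $R(u,v)$ depends only on the parts containing $q_1,q_2,u,v$, and equals its value $R_0$ in $W_0$. Moreover, in $W_T$ each $t_Q(F)$ has the same value $v_F$ at all visible frames, and $v_F$ is rational under* (A2).

Expand $R^2=\sum_w\rho_w w$, where the $w$ are words of length 26 in $A_0,\dots,A_3$ and the $\rho_w$ are positive rationals. One of these words is $A_0^{26}$.

A *diagram* is a labelled bipartite graph with a family of edge-disjoint oriented *marked paths* of length 26, possibly closed, such that:

- their inner vertices have degree two;
- each of them spells a word of $R^2$;
- deleting their edges leaves a forest.

The densities of finitely many diagrams can be fixed by a single graph, and they determine the target.

**Proposition 3.5.** *Let $T$ be admissible and let $\mathcal F$ be a finite set of diagrams. There is a graph $H$ of chromatic number four such that $W_T$ minimises* (P1) *at density $p$, and every minimiser is structured with*
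$$D=0\qquad\text{and}\qquad t_Q(F)=v_F\ \text{ for all }F\in\mathcal F\text{ and almost all visible }Q.\tag{3}$$

**Lemma 3.6.** *For every admissible $T$, there is a finite set $\mathcal F$ of diagrams such that every structured graphon satisfying* (3) *is a pull-back of $W_T$.*

Theorem 3.1 follows by applying Proposition 3.5 to the set given by Lemma 3.6.

## 4 Results on the structure of minimisers

**Circles and tori.** Let $\Omega=(\mathbb R/2\pi\mathbb Z)^d$, put $\rho_k=2^{-2^k}$, and define
$$T_d(x,y)=\prod_{k=1}^d\frac{1-\rho_k^2}{1-2\rho_k\cos(x_k-y_k)+\rho_k^2}-1=\sum_{n\in\mathbb Z^d\setminus\{0\}}\ \prod_{k=1}^d\rho_k^{|n_k|}\;e^{in\cdot(x-y)}.\tag{4}$$
We have $|T_d|\le T_d(0,0)<1$.

**Theorem 4.1.** *For every $d\ge1$, there is a graph $H$ for which $W_{T_d}$ is the unique minimiser of* (P1) *at density $p$. Every step graphon with $n$ steps is at $L^1$-distance at least $c_d\,n^{-1/(3d)}$ from it, where $c_d>0$. In particular, no step graphon is a minimiser.*

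For $d=1$, the edge probabilities (1) are nonconstant analytic functions of a circular distance. By (F1), every graph sequence that is asymptotically extremal for $H$ at density $p$ converges to $W_{T_d}$.

**Arbitrary patterns.** Take $\Omega=[0,1]$, and consider the rectangle
$$\{x\in X_1:x_1\le\tfrac12\}\times\{(y,1)\in Y_1:y\le\tfrac12\},$$
whose measure is an absolute constant.

**Theorem 4.2.** *For every graphon $W'$ on $[0,1]$ and every $\delta>0$, some graph $H$ has a unique minimiser $W_T$ at density $p$ whose restriction to this rectangle is within $\delta$ in $L^1$ of $b+\varepsilon\sqrt b\,W'(2x_1,2y)$.*

## A Related work

The question studied here comes from the experiment on $H_6$ in [KBLY]. Later work on (P1) has enlarged the class of graphs with multipartite minimisers. It now includes odd cycles at Turán densities [IKY], and all graphs whose girth is odd at large Turán densities [K]. Kim [K] also lists small graphs for which the Turán graphon is not optimal, and [O] gives a bipartite graph for which the constant graphon is not optimal. Those results rule out particular step graphons, whereas Theorem 4.1 rules out all of them. For maximisation, threshold graphs always suffice [BP].

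Complicated graphons are known to be forced by *several* density constraints, or equivalently by a *signed* combination of densities. Lovász and Szegedy [LSz] gave the first examples that are not step graphons. Infinite-dimensional examples appear in [GKK], and [CKM] proves a universality theorem. We use the standard tool (F4) of this theory. Its objectives need negative coefficients, which (P1) does not permit.

Our coarse structure builds on Pikhurko and Yilma [PY]. They showed that supersaturation of a colour-critical graph near its Turán density is governed by a polynomial describing one exceptional vertex. The polynomial $P$ in §D is an instance of theirs. We need an exact and stable solution at one fixed density, and obtain it with vertex and edge variations of the kind used by Razborov [Ra]. The fact that averaging over blocks can increase a density is studied in [KMPW]. Lemma 3.4 exploits a sign effect of this kind.

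## B Limitations

Our graphs are large and disconnected, and the density $p$, which is slightly above $2/3$, is not made explicit. We do not determine the minimiser for the particular graph $H_6$ of [KBLY]. It remains open whether its circular candidate is optimal, and whether Theorem 4.1 holds with $H$ connected.

## C Properties of structured graphons

*Proof of Lemma 3.2.* We use averages over parts in place of integrals. If two adjacent vertices are both prescribed to lie in $X$, or in the same $Y_j$, then both densities vanish. We assume this does not happen.

If $G$ is a clique, its average is $1$ or has the form $\mathbb E_{x\in X_i}\prod_{j\in S}r_j(x)=\prod_{j\in S}\bar r_{ij}+O(V)$. This proves the claim for cliques.

Suppose that the neighbourhood $K$ of a vertex $z$ is a clique. Averaging over $z$ gives a factor $e(x_K)$, which is $1$, some $r_j(x)$, or $\mathbb E_{x\in X_i}\prod_{j\in S}W(x,y_j)$. Let $\bar e$ be the corresponding constant in $W_\theta$. Then
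$$\|e-\bar e\|_2=O(\sqrt{U+V}).\tag{5}$$
For $S=[3]$ this follows from the definition of $U$ and the clique case. For smaller $S$, average $h_i$ over the other variables, replace $r_j(x)$ by $\bar r_{ij}$ at a cost of $O(\sqrt V)$, and use $\bar r_{ij}\ge1/2$.

A chordal graph that is not complete has two non-adjacent vertices whose neighbourhoods are cliques. Choose one such vertex $z$, with neighbourhood $K$. By the same fact, $G-z$ can be reduced to $K$ by repeatedly deleting such vertices. By (5), the average of $G-z$ rooted at $K$ is therefore $W_K(x_K)(c+f(x_K))$. Here $W_K$ is the product over the edges of $K$, $c\in[0,1]$ is constant, and $\|f\|_2=O(\sqrt{U+V})$. The average of $G$ minus $\bar e$ times the average of $G-z$ is thus
$$c\,\mathbb E[(e-\bar e)W_K]+\mathbb E[(e-\bar e)W_Kf].$$
The first term is $O(V)$, by the clique case for $K$ and $K+z$. The second is $O(U+V)$, by Cauchy–Schwarz. Induction completes the proof. ∎

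## D Details of the coarse structure

This section proves Proposition 3.3.

**A one-vertex problem.** Let $G_0$ consist of a $K_4$ on $\{u,v,w,z\}$, $2m$ further vertices joined to both $u$ and $v$, and $3m$ triangles attached at $w$. For a graph $F$ and a $[0,1]$-valued function $\rho$, let $t^\bullet(F;\rho)$ be the sum, over the vertices of $F$, of the density of $F$ with that vertex placed at a new point with row $\rho$.

In the balanced complete tripartite graphon, let $\rho$ have averages $r=(r_1,r_2,r_3)$ on the three parts. Write $e_k$ for the elementary symmetric polynomials in $r$. Only $u,v,w,z$ contribute to $t^\bullet(G_0;\rho)$, and counting colourings shows that it equals
$$P(r)=c_m\,e_3\Big(4\sum_{j<k}(r_j+r_k)^{2m}+6e_2^{3m}+6\Big),\qquad c_m=2^{3m}3^{1-v(G_0)}.$$
Put $g(r)=e_1-2$.

**Lemma D.1.** *For large $m$, the ratio $P/g$ attains its infimum $\Lambda_*$ over $\{r\in[0,1]^3:g>0\}$ exactly at the three permutations of a point $(b_*,a_*,a_*)$ with $1/2<a_*<b_*<1$. The Hessian of $P$ is positive definite at these points, and $\Lambda_*<4^mc_m$.*

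*Proof.* Let $\Gamma(r)$ be the maximum of $e_2^3$ and the three numbers $(r_j+r_k)^2$. By scaling, its minimum over $\{g\ge0\}$ is attained only where $g=0$. There, with $x=\min_jr_j\le2/3$, the largest pair sum is $2-x$. Also $e_2\ge4x-3x^2$, with equality only at permutations of $(2-2x,x,x)$.

On $[0,2/3]$, the function $(2-x)^2$ decreases and $(4x-3x^2)^3$ increases. Their values at $1/2$ and $2/3$ show that they cross at some $a_0\in(1/2,2/3)$. So $\Gamma$ has minimum $\Gamma_0=(2-a_0)^2<4$, attained exactly at the permutations of $r^0=(b_0,a_0,a_0)$, where $b_0=2-2a_0$.

Since $e_3\ge g$ on the cube, we have $P/g\ge c_m\Gamma^m$. On the other hand, $\Lambda_*\le c_m(\Gamma_0+o(1))^m$. Hence all points with $P/g\le2\Lambda_*$ are within $o(1)$ of a permutation of $r^0$. Near these points $P$ is positive, so the infimum is attained.

Consider a minimiser $r$ near $r^0$. Three of the five summands of $P$ are constant multiples of $e_3e^{m\ell_k}$, where
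$$\ell_1=2\log(r_1+r_2),\qquad\ell_2=2\log(r_1+r_3),\qquad\ell_3=3\log e_2.$$
Let $\pi_k$ be their shares of $P(r)$. The other two shares are exponentially small. The equation $\nabla\log P=\nabla\log g$ gives
$$\sum_k\pi_k\nabla\ell_k+o(1)=\frac{(1,1,1)}{mg}.$$
At $r^0$, the vectors $\nabla\ell_k$ are positive multiples of $(1,1,0)$, $(1,0,1)$ and $(2a_0,a_0+b_0,a_0+b_0)$. These form a basis, in which $(1,1,1)$ has the positive coordinates $\frac{b_0-a_0}{2b_0},\frac{b_0-a_0}{2b_0},\frac1{2b_0}$. Thus $mg$ and the $\pi_k$ converge to positive limits that do not depend on the choice of minimiser.

If $r'$ is a second minimiser near $r^0$, then $P(r)/P(r')=g(r)/g(r')\to1$. Hence $m(\ell_k(r)-\ell_k(r'))\to0$ for each $k$, and $|r-r'|=o(1/m)$. Along the segment between them,
$$\frac{\nabla^2P}{m^2P}=\sum_k\pi_k\nabla\ell_k\nabla\ell_k^{\mathsf T}+o(1)$$
is positive definite. The nonnegative function $P-\Lambda_*g$ vanishes at both ends of the segment, so $r=r'$. Symmetry now gives $r_2=r_3$. ∎

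Fix such an $m$, and let $r_i^*$ be the minimiser with $b_*$ in position $i$.

**The objective.** We first show that
$$t(G_0,W)\ge c_1\gamma\qquad\text{whenever }\gamma:=p(W)-\tfrac23>0.\tag{6}$$
Choose a $[0,1]$-valued function $\phi$ maximising $\iint W\phi\phi-\frac35(\int\phi)^2$. It exists by weak compactness. Let $W'$ be $W$ with its measure reweighted by $\phi/\int\phi$. Comparison with $\phi=1$ gives $p(W')\ge p(W)$ and $(\int\phi)^2\ge1/6$. The first-order condition shows that $W'$ has minimum degree at least $3/5$. So its codegrees are at least $1/5$ and its rooted triangle densities are at least $3/25$. Thus $t(G_0,W)$ is at least a constant times $t(K_4,W')$, and (F2) gives (6).

We need two more 4-colourable chordal graphs. Both start from two disjoint copies of $G_0$, with distinguished vertices $z$ and $z'$.

- To form $G_1$, add a triangle $s_1s_2s_3$ completely joined to $z$ and $z'$. Then add a vertex joined to $z,s_2,s_3$ and a vertex joined to $z',s_2,s_3$.
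- To form $G_2$, add the edge $zz'$.

Let $\kappa>0$ be a small rational and put $\eta=\kappa^4$. Asymptotic notation refers to $\eta\to0$, and constants $c,C$ do not depend on $\eta$ until the last step. Define
$$J(W)=\log\frac{t(G_0,W)}\gamma+\alpha\log^2\frac\gamma\eta+\kappa\log t(G_1,W)+\kappa^2\log t(G_2,W).$$
Putting the value $3\eta$ on the diagonal blocks of the balanced complete tripartite graphon gives $\gamma=\eta$ and $t(G_0)\le c_1e^{C_1-1}\eta$, for a constant $C_1\ge1$. We take
$$\alpha=\frac1{16C_1},\qquad\mathcal D=\{W:|\log(\gamma/\eta)|\le5C_1\}.$$
Call a combination $\Psi=\sum_Fb_F\log t(F,\cdot)$ of 4-colourable graphs *small* if
$$\sum_F|b_F|\,v(F)^2\big/\min_{\mathcal D}t(F,\cdot)<\kappa^2.$$
The minima are positive by (F2). A small $\Psi$ and its derivatives below are $O(\kappa^2)$.

**Lemma D.2.** *Let $\Psi$ be small and let $W$ minimise $J+\Psi$ on $\mathcal D$. Then $W$ has a partition into sets $X_i,Y_j$ with the zero and one blocks of $W_0$. Moreover $|Y_j|=1/3+o(1)$, $c\eta\le|X|\le C\eta$, and $r(x)=r_i^*+o(1)$ uniformly for $x\in X_i$.*

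*Proof.* By (F2), $t(G_1),t(G_2)\ge\eta^C$ on $\mathcal D$. In the last two terms of $J$, replace the logarithm on $[\eta^C,c_0\eta^2]$ by its chord, where $c_0$ is a small constant. The new function is increasing, is at most $\log$, and has slope $O(\eta^{-2}\log\frac1\eta)$. We prove the claims for minimisers of the modified objective, and show that they have $t(G_1),t(G_2)>c_0\eta^2$. The two objectives then have the same minimum and the same minimisers.

The last two terms are $o(1)$ on $\mathcal D$. Comparing $W$ with the graphon above and using (6) gives $t(G_0)\le C\gamma$ and $|\log(\gamma/\eta)|\le4C_1$. So small variations of $W$ stay in $\mathcal D$. The derivative of $J$ in $\gamma$ is $-\mu$, where
$$\mu=\frac{1-2\alpha\log(\gamma/\eta)}\gamma\in\Big[\frac1{2\gamma},\frac3{2\gamma}\Big].$$
Put $\Lambda=\frac23\mu\,t(G_0)\in[c,C]$. By (F2) and (F3), $W$ is within $o(1)$ of a balanced complete tripartite graphon. For now, row averages $r$ refer to its parts.

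*Vertex variations.* Add new points of total mass $\tau$ with row $\rho$, and scale the old measure by $1-\tau$. Then $t(F)$ has derivative $t^\bullet(F;\rho)-v(F)t(F)$ at $\tau=0$. We have $t^\bullet(G_0;\rho)=P(r)+o(1)$, and the derivative of $\gamma$ is $\frac23g(r)+o(1)$.

Deleting any vertex from $G_1$ or $G_2$ leaves a copy of $G_0$. So their densities have derivatives $O(\eta)$, and contribute $o(1/\eta)$ to the variation of the objective. Multiplying the optimality condition by $t(G_0)$ gives
$$P(r)-\Lambda g(r)\ge-o(1)\qquad\text{for all }r\in[0,1]^3.$$
Decreasing the weight of an arbitrary set of existing points gives the reverse inequality at $r=r(x)$, for almost every $x$.

It follows that every limit point $\Lambda'$ of $\Lambda$ lies in $(0,\Lambda_*]$. The zeros of $P-\Lambda'g$ are then among the points $r_i^*$ and the permutations of $(0,1,1)$. Thus $r(x)$ is uniformly within $o(1)$ of one of these six points. This defines the sets $X_i$ and $Y_j$, where $r_j=o(1)$ on $Y_j$. The $Y_j$ differ from the three original parts by sets of measure $o(1)$.

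*Edge variations.* The derivative of $t(F)$ with respect to the value $W(x,y)$ is the sum, over the edges of $F$, of the symmetrised density with that edge deleted and its ends placed at $x,y$.

For $x,y\in Y_j$, the edge $uv$ of $G_0$ contributes $6c_m4^m+o(1)$. This exceeds $\mu\,t(G_0)=\frac32\Lambda$ by a positive constant. The terms from $G_1$ and $G_2$ are monotone in $W$, so $W=0$ on $Y_j\times Y_j$.

Every copy of $K_4$ now meets $X$, so $t(G_0)\le4|X|$. Since $P(r_i^*)>0$, also $t(G_0)\ge c|X|$. Hence $c\eta\le|X|\le C\eta$.

For $x\in Y_j$ and $y\in Y_k$ with $j\ne k$, the derivative of $t(G_0)$ is $O(\eta)$, because some vertex must lie in $X$. Those of $t(G_1)$ and $t(G_2)$ are $O(\eta^2)$, because two vertices must. The total derivative is $O(1)-\mu<0$, so $W=1$ there.

Since $a_*>1/2$, any two points of $X$ have codegree at least $c$ in each $Y_j$. Placing $z,z'$ in $X$ gives $t(G_1)\ge c\eta^2$. Placing the two copies of $u$ in $X$ gives $t(G_2)\ge c\eta^2$. These constants do not depend on $c_0$, so we may take $c_0$ smaller than both.

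Finally, let $x,y\in X$. The edge $zz'$ contributes at least $c$ to the derivative of $t(G_2)$, while $t(G_2)\le t(G_0)^2=O(\eta^2)$. The total derivative is at least $c\kappa^2\eta^{-2}-C/\eta>0$. So $W=0$ on $X\times X$. ∎

*Proof of Proposition 3.3.* Let $W$ be as in Lemma D.2. Write $\bar r_i=(\bar r_{ij})_j$, and put $\bar r_i=r_i^*$ if $X_i$ is null.

*Coordinates.* Write
$$|X_i|=\eta\sigma\omega_i,\qquad|Y_j|=(1-\eta\sigma)\big(\tfrac13+\sqrt\eta\,\zeta_j\big),\qquad s=\tfrac23\sigma\sum_i\omega_ig(\bar r_i)-|\zeta|^2,$$
where $\sum\omega_i=1$ and $\sum\zeta_j=0$. Direct computation gives $\gamma/\eta=s+O(\sqrt\eta(1+|\zeta|))$. So $\zeta$ is bounded and $s\in[c,C]$. We use $\omega$ and
$$n=\big(s-1,\ \zeta,\ (\bar r_i-r_i^*)_{i}\big)$$
as coordinates for $\theta$. Let $\theta^*$ have $n=0$ and $\omega=\omega^*=(\frac13,\frac13,\frac13)$.

The part of $t(G_0,W)$ with exactly one vertex in $X$ is
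$$\int_X\tilde P(r(x))\,dx,\tag{7}$$
where the coefficients of $\tilde P$ depend only on the $|Y_j|$ and are within $O(\sqrt\eta)$ of those of $P$. In particular $\tilde P$ is uniformly convex near each $r_i^*$.

If a copy of $G_1$ has only two vertices in $X$, they must be $z$ and $z'$. This part of $t(G_1,W)$ is
$$\sum_jk_j\,\mathbb E\Phi_j^2,\qquad\Phi_j(y_1,y_2,y_3)=\int_Xe_3(r(x))\,r_j(x)\prod_{l=1}^3W(x,y_l)\,dx.\tag{8}$$
Here $y_l\in Y_l$, and the $k_j$ depend only on the $|Y_l|$ and are within $O(\sqrt\eta)$ of one positive constant.

In the variables $\sigma,\omega,\zeta,\bar r_i,\sqrt\eta$, all densities of $W_\theta$ are polynomials. Since $\sqrt\eta=\kappa^2$, we obtain
$$J(W_\theta)=\text{const}+f_0+\kappa f_1+O(\kappa^2),$$
with the error bounded in the $C^2$-norm, where
$$f_0=\log\Big(1+\frac{|\zeta|^2}s\Big)+\alpha\log^2s+\log\frac{\sum_i\omega_iP(\bar r_i)}{\Lambda_*\sum_i\omega_ig(\bar r_i)},\qquad f_1=\log\sum_j\Big(\sigma\sum_i\omega_ie_3(\bar r_i)^2\bar r_{ij}\Big)^2.$$
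The function $f_0$ is nonnegative and vanishes when $n=0$. Its Hessian in $n$ at $\theta^*$ is positive definite, by Lemma D.1. When $n=0$,
$$f_1=\text{const}+\log\sum_j\big(a_*+(b_*-a_*)\omega_j\big)^2,$$
which has a unique and nondegenerate minimum at $\omega^*$.

*Location of the minimiser.* Jensen's inequality in (7) gives $t(G_0,W)\ge(1-O(\eta))\,t(G_0,W_\theta)$. In (8) it gives $t(G_1,W)\ge(1-o(1))\,t(G_1,W_\theta)$. Both densities of $G_2$ have order $\eta^2$. Hence $J(W_\theta)\le J(W)+o(\kappa)$, and the optimality of $W$ yields
$$J(W_\theta)\le J(W_{\theta^*})+o(\kappa).\tag{9}$$
First, (9) gives $f_0=O(\kappa)$. As $\bar r_i=r_i^*+o(1)$, this implies $n=o(1)$. Then $f_1(\theta)\ge f_1(\theta^*)+c|\omega-\omega^*|^2-o(1)$, and a second use of (9) gives
$$\omega-\omega^*=o(1),\qquad|n|^2=o(\kappa).\tag{10}$$
In particular, $W$ is structured.

*Convexity.* For a small constant $\delta$, let $\mathcal N$ be the set where $|n|\le\delta\sqrt\kappa$ and $|\omega-\omega^*|\le\delta$. Both $f_0$ and its gradient vanish when $n=0$. So on $\mathcal N$ the Hessian of $J(W_\theta)$ has $n$-block at least $c$, $\omega$-block at least $(c-C\delta^2)\kappa$, and mixed block $O(\delta\sqrt\kappa+\kappa)$. It is therefore positive definite.

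The minimiser of $J(W_\theta)$ on $\mathcal N$ is thus unique and $S_3$-invariant. It satisfies (9), hence (10), and so lies in the interior of $\mathcal N$.

*Fluctuations.* We compare $W$ with $W_\theta$. By uniform convexity, (7) exceeds its value at $W_\theta$ by at least $c\eta V$. By Lemma 3.2, the other terms of $t(G_0)$ change by $O(\eta^2(U+V))$.

In (8), the mean of $\Phi_j$ changes by $O(\eta V)$, and pointwise
$$\Phi_j=\sum_i|X_i|\,e_3(\bar r_i)\,\bar r_{ij}\,h_i+O(\eta\sqrt V).$$
The matrix $(\bar r_{ij})$ has a bounded inverse, because $b_*>a_*$. Hence $\sum_j\operatorname{Var}\Phi_j\ge\eta^2(cU-CV)$. By Lemma 3.2, the other terms of $t(G_1)$ change by $O(\eta^3(U+V))$, and $t(G_2)$ changes by $O(\eta^2(U+V))$. In both graphons the three densities have orders $\eta,\eta^2,\eta^2$. Taking logarithms,
$$J(W)-J(W_\theta)\ge cV+\kappa(cU-CV)-C\kappa^2(U+V)\ge c'\kappa(U+V).\tag{11}$$

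*Spanning.* An invariant parameter vector is described by three numbers $\xi,a,b$. An invariant linear form is determined by its restriction to these. With $e_k=e_k(b,a,a)$,
$$t(K_2)=6y_0^2+2\xi y_0e_1,\qquad t(K_3)=6y_0^3+6\xi y_0^2e_2,\qquad t(K_4)=24\xi y_0^3e_3.$$
After rescaling rows and columns, their Jacobian in $(\xi,a,b)$ tends, as $\xi\to0$, to
$$\begin{pmatrix}e_1-2&2&1\\e_2-1&2a+2b&2a\\e_3&2ab&a^2\end{pmatrix}.$$
The determinant is $2a(1-a)^2(a-b)\ne0$. This proves part 2 at every rational invariant point of $\mathcal N$.

*Rationality.* Now fix a sufficiently small $\eta$. Add to $J$ a tiny positive multiple of $\log t(K_3)+\log t(K_4)$. The minimiser on $\mathcal N$ remains interior and invariant. Choose an invariant rational point $\theta_0$ very close to it, with $a$ and $b$ squares.

By the spanning property, still smaller multiples of $\log t(K_j)$, $j=2,3,4$, make $\theta_0$ a critical point. Let $J_0$ be the resulting functional. The coefficients of $K_3$ and $K_4$ are positive. They are also rational. Indeed, the differentials of all the $\log t(G,W_\theta)$ at $\theta_0$ are rational, and the terms depending only on $p(W)$ affect only the $K_2$-coordinate in the basis of part 2.

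We make these additions so small that $J_0-J$ is small, the Hessian on $\mathcal N$ stays positive definite, and (11) persists with a smaller constant, which is possible by Lemma 3.2. For small $\tau$, the combination $J_0-J+\tau\Psi$ is small too. So every minimiser of $J_0+\tau\Psi$ is structured and has $\theta\in\mathcal N$. Convexity and (11) give $J_0(W)\ge J_0(W_0)+cD(W)$. ∎

## E Removing negative coefficients

*Proof of Lemma 3.4.* Permuting the indices of the parts, coordinates and labels simultaneously preserves $W_T$. So we may take $Q\in Y_2\times Y_3$.

By (1) and (2), the kernels $A_k$ depend on $x\in X_i$ only through $x_1$. Under $\mu_Q$, this coordinate has the distribution of $\Omega$, with total mass $\frac\xi3r_{i2}r_{i3}$. We may therefore work on the product of $\Omega$ with a weighted six-point set, formed by the three indices $i$ and the three labels $\lambda$. We call this the *model space*. On it,
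$$A_k=A_k^0+\varepsilon B_k\otimes T,\qquad B_k(i,\lambda)=B_k(\lambda,i)=w_k(i)\sqrt{r_{i1}}\,\chi_i(\lambda).$$
Here $A_k^0$ is the value in $W_0$, and the other entries of $B_k$ vanish. This description does not depend on $Q$, and all its coefficients are rational. That proves the claims about $v_F$.

Since $T1=0$, all mixed products vanish. Hence $R=R_0+\varepsilon^{13}R(B)\otimes T^{13}$, where $R(B)$ is the same polynomial in the $B_k$. We must arrange that $R(B)=0$.

Let $\Pi_i$ be the orthogonal projection onto $\chi_i$ in the plane of functions on $[3]$ with mean zero. The product $r_{i1}r_{i2}r_{i3}$ does not depend on $i$. So on functions of $\lambda$, the operator $B_k^2$ kills constants, and acts on this plane as a fixed positive multiple of
$$M_k=\sum_iw_k(i)^2\,\Pi_i.$$
We have $M_0=\frac32I$. The sum $\sum_\sigma M_{\sigma(1)}M_{\sigma(2)}M_{\sigma(3)}$ commutes with $S_3$, so it is a rational scalar.

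The vectors $\chi_i$ meet at angles of $120^\circ$. As $N\to\infty$, the trace of this sum therefore tends to $6\operatorname{tr}(\Pi_1\Pi_2\Pi_3)=6(-\frac12)^3<0$. For large $N$, the sum thus equals $-\beta M_0^3$ with $\beta>0$ rational.

With this choice, $L(B)$ preserves the two sides of the six-point set and vanishes on the side of the labels. Since $B_0$ exchanges the sides, $R(B)=L(B)B_0L(B)=0$. ∎

*Proof of Proposition 3.5.* A *variant* of a diagram $F$ is obtained by changing the words on its marked paths to other words of $R^2$. Let $\rho_F$ be the product of the coefficients $\rho_w$ of its words. Enlarge $\mathcal F$ so that it contains a single closed marked path and is closed under taking variants. Put
$$\Theta_Q=\sum_{F\in\mathcal F}\big(t_Q(F)-v_F\big)^2.$$

*From diagrams to graphs.* Let $k(q)$ be the density of $K_4$ rooted at $q$. In $W_0$, it equals a constant $k_0$ on $X$ and equals $k_0\xi/y_0<k_0$ elsewhere. For an integer $M$ to be chosen, define
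$$d\nu_M(Q)=\big(k(q_1)/k_0\big)^M\,d\nu(Q),\qquad I_F(W)=\int t_Q(F)\,d\nu_M(Q).$$
Up to a positive rational factor, $I_F$ is the density of an ordinary graph. That graph is obtained by joining $F$ to an edge $q_1q_2$, adding a vertex on a triangle for each codegree factor, and attaching $M$ copies of $K_4$ at $q_1$. It is 4-colourable, and it is chordal if $F$ is a forest.

Call a function of structured graphons *tame* if it has the form $\text{const}+\ell(\theta-\theta_0)+O_M(D)$, with $\ell$ a rational invariant linear form. By Lemma 3.2, every $S_3$-invariant rational combination of typed densities of chordal graphs is tame.

The contribution to any $I_F$ from frames that are not visible is tame. For such a frame of positive weight, one point lies in $X$, and $\mu_Q$ lives on two of the parts $Y_j$. There $W(u,v)$ is determined by the parts, and by (5) each $A_k-A_k^0$ has $L^2$-norm $O(\sqrt D)$ as a function of $(q_1,q_2,u,v)$. Expand $t_Q(F)$ in these differences. Terms with at most one difference give typed chordal densities. The others integrate to $O_M(D)$, by Cauchy–Schwarz.

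*A positive combination.* Let $W$ be structured and $Q$ visible. Regard $R_0$ as a kernel that is constant on pairs of parts, and put $\Delta=R-R_0$. Then
$$R^2=S+\Delta^2,\qquad S=R_0R+RR_0-R_0^2.$$
With $\|\Delta\|$ the norm in $L^2(\mu_Q\times\mu_Q)$, we have $\iint|\Delta^2(u,v)|\le\|\Delta\|^2$ and $\int\Delta^2(u,u)=\|\Delta\|^2$.

The sum $\sum_{F'}\rho_{F'}t_Q(F')$ over all variants $F'$ of $F$ is the density with $R^2$ on every marked path. Replacing each $R^2$ by $S$ changes it by $O(\|\Delta\|^2)$. Every term of $S$ contains a factor $R_0$, which cuts the path once the parts are prescribed. What remains is therefore a rational combination of typed densities of labelled forests.

For a large integer $K$, define nonnegative rationals $c_F$ by
$$\sum_Fc_F\,t_Q(F)=\sum_{F\in\mathcal F}\Big(t_Q(F\sqcup F)+2v_F\sum_{F'\ne F}\frac{\rho_{F'}}{\rho_F}t_Q(F')\Big)+K\int R^2(u,u)\,d\mu_Q(u),$$
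where $F'$ runs over the variants of $F$. Each diagram on the left is a member of $\mathcal F$ or the union of two copies of one. Adding and subtracting the terms with $F'=F$, and using the previous paragraph, we obtain
$$\sum_Fc_F\,t_Q(F)=\Theta_Q+E_Q+(\text{typed forest densities}),\qquad0\le E_Q\le2K\|\Delta\|^2.$$
Let $\Theta$ and $E$ be the integrals of $\Theta_Q$ and $E_Q$ over visible frames against $\nu_M$. Then
$$\sum_Fc_FI_F=\Theta+E+(\text{a tame function}).$$
At $W_T$ we have $D=\Theta=E=0$, by Lemma 3.4. The numbers $I_F^*=I_F(W_T)$ are rational, by (1) and (A2). Hence
$$\sum_Fc_F(I_F-I_F^*)\ge\Theta+\ell(\theta-\theta_0)-C_MD\tag{12}$$
for a rational invariant linear form $\ell$.

*From sums to products.* In this step, $c$ and $C$ do not depend on $M$. Let $\delta_M$ be the $\nu_M$-measure of the visible frames in $W_0$. Then $\delta_M\to0$ as $M\to\infty$.

Suppose that $D$ is small in terms of $M$. The visible frames then have measure at most $2\delta_M$. The frames with $q_1\in X$ contribute at least $c$ to each $I_F$, because their contribution in $W_0$ is positive and independent of $M$. When $c_F>0$, we have $|t_Q(F)-v_F|\le C\sqrt{\Theta_Q}$. Cauchy–Schwarz on the visible frames, and tameness of their measure and of the remaining contribution, give
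$$(I_F-I_F^*)^2\le C\delta_M\Theta+C_MD.$$
For positive $x,y$ we have $y\log(x/y)\ge(x-y)-(x-y)^2/x$. Fixing $M$ large, we deduce from (12) that
$$\sum_Fc_FI_F^*\log\frac{I_F}{I_F^*}\ge\frac\Theta2+\ell(\theta-\theta_0)-C_MD.$$
By Proposition 3.3(2) and Lemma 3.2, there are rationals $b_2,b_3,b_4$ such that
$$\Psi(W):=\sum_Fc_FI_F^*\log\frac{I_F}{I_F^*}+\sum_{j=2}^4b_j\log\frac{t(K_j,W)}{t(K_j,W_0)}\ \ge\ \frac\Theta2-C_MD.$$
Both $\Psi$ and $\Theta$ are bounded on $\mathcal D$. So, after increasing $C_M$, this inequality holds for all structured $W\in\mathcal D$, whether or not $D$ is small.

*The graph $H$.* Let $\tau>0$ be a small rational. By Proposition 3.3(1), every minimiser $W$ of $J_0+\tau\Psi$ on $\mathcal D$ is structured and satisfies
$$(J_0+\tau\Psi)(W)\ge J_0(W_0)+\tfrac c2D+\tfrac\tau2\Theta.$$
By Lemma 3.2, the value at $W_T$ is $J_0(W_0)$. So $W_T$ is a minimiser, and every minimiser has $D=\Theta=0$.

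On graphons of edge density $p$, the functional $J_0+\tau\Psi$ is a constant plus a rational combination of logarithms of densities of 4-colourable graphs. For small $\tau$, all its coefficients are nonnegative and that of $K_4$ is positive. Clear denominators, and let $H$ be the disjoint union of these graphs with the resulting multiplicities. At density $p$, the function $\log t(H,\cdot)$ is a constant plus a positive multiple of $J_0+\tau\Psi$. ∎

## F Uniqueness of the minimiser

*Proof of Lemma 3.6.* Let $W$ be structured with $D=0$, and take a generic $Q\in Y_2\times Y_3$. Define a symmetric kernel $f$ on $X\cup Y_1$ by $f(x,y)=W(x,y)-r_{i1}$ for $x\in X_i$ and $y\in Y_1$, and by $f=0$ within $X$ and within $Y_1$. Since $D=0$, the kernel $f$ integrates to zero against $\mu_Q$ over each part, in either variable. Hence $A_0^{27}=(A_0^0)^{27}+f^{27}$.

By (2), the degrees $\int A_k(u,v)\,d\mu_Q(v)$, for $k=0,\dots,3$, are constant on each of $X_1,X_2,X_3,Y_1$. They take the same values as in $W_0$, and together they distinguish these four parts. So the indicator of each part is a fixed polynomial in these degrees.

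Take the bipartite multigraphs up to a large size. Replace each edge by a path of 27 edges labelled $0$, mark the first 26, and attach a bounded number of pendant labelled edges to the original vertices in all possible ways. Let $\mathcal F$ be the resulting set of diagrams. Then (3) implies that the typed multigraph densities of $f^{27}$, up to that size, are the same as in $W_T$.

*Recovering one block.* In the model space of §E, the matrix $M_0$ is scalar. So for $W_T$,
$$f^{27}\big(x,(y,\lambda)\big)=\beta'\sqrt{r_{i1}}\,\chi_i(\lambda)\,Z(x_1,y)\qquad(x\in X_i),$$
where $Z=T^{27}$ and $\beta'>0$. The vector $\big(\int_{X_i}f^{27}(x,\cdot)^2\,d\mu_Q(x)\big)_{i\in[3]}$ at $(y,\lambda)$ is a constant multiple of $(\chi_i(\lambda)^2)_i\int Z(x,y)^2dx$.

The last integral is positive almost everywhere. Indeed, if it vanished on a set $B$ of positive measure, then $Z1_B=0$, so $T1_B=0$, and (A1) would give $B=\Omega$ and $T=0$. By (A3), the vector therefore takes finitely many values and determines $\lambda$.

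By (F4), the same vector in $W$ defines a label $\lambda(y)$ on $Y_1$. The three label classes have equal measure, and their indicators are polynomials in rooted densities. Put
$$G(x,y)=\frac{f^{27}(x,y)}{\beta'\sqrt{r_{i1}}\,\chi_i(\lambda(y))}\qquad(x\in X_i,\ y\in Y_1).$$
With $\mu_Q$ normalised on each side, $G$ has the same densities as $Z$ up to the size required in (A3). So $G(x,y)=Z(\varphi(x),\pi(y))$ for measure-preserving maps $\varphi,\pi$.

By (F4), $G$ integrates to zero over each $X_i$ and over each label class. The distribution of $\varphi$ on $X_i$ thus has a bounded density that is killed by $Z$, and hence by $T$. By (A1), this density is constant. The same holds for $\pi$ on each label class.

We now have a measure-preserving map to the model space under which $f^{27}$ is the pull-back of its model. Odd roots of self-adjoint operators are unique, so $f$ is also the pull-back of its model. That is,
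$$W(x,y)=r_{i1}+\varepsilon\sqrt{r_{i1}}\,\chi_i(\lambda(y))\,T(\varphi(x),\pi(y))\tag{13}$$
for $\mu_Q$-almost all $x\in X_i$ and almost all $y\in Y_1$.

*Combining the three blocks.* By (13), the set of $x\in X$ for which $W(x,\cdot)\ge1/4$ fails on $Y_1$ is $\mu_Q$-null for almost every $Q$. Averaging over $Q$ shows that it is null. By symmetry, $W\ge1/4$ between $X$ and every $Y_j$. So $\mu_Q$ has density at least $1/16$ on $X$.

Fix one generic frame for each $j$. We obtain maps $\varphi_j:X\to\Omega$ and measure-preserving maps $(\pi_j,\lambda_j):Y_j\to\Omega\times[3]$ for which the analogue of (13) holds almost everywhere. For $x$ uniform in $X_i$, each $\varphi_j(x)$ has a bounded density.

The function $h_i$ is constant. Integrating it against products of test functions $1$ and $\chi_i(\lambda_j)\phi_j(\pi_j)$, with $\phi_j$ bounded, gives
$$\mathbb E_{x\in X_i}\prod_{j=1}^3u_j(\varphi_j(x))=\prod_{j=1}^3\int u_j$$
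whenever each $u_j$ is a constant plus $T\phi_j$. By (A1) and Hahn–Banach, such functions are dense in $L^3(\Omega)$. By Hölder's inequality, the identity extends to all $u_j\in L^3(\Omega)$. So $(\varphi_1,\varphi_2,\varphi_3):X_i\to\Omega^3$ is measure-preserving, and $W$ is a pull-back of $W_T$. ∎

## G Details of the admissible kernels

*Proof of Theorem 4.1.* We check that $T_d$ is admissible. Condition (A1) follows from the Fourier series (4).

For (A2), it suffices to treat $1+T_d$, whose densities factor over the coordinates. The density of a graph in the one-dimensional Poisson kernel with parameter $\rho$ is $\sum_n\rho^{\|n\|_1}$, summed over the integer flows $n$ on that graph. This is $1-\rho$ times the Ehrhart series of the rational polytope of real flows with $\|n\|_1\le1$. The Ehrhart series of a rational polytope is a rational function over $\mathbb Q$ [St], so the density is rational.

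The kernel $Z=T_d^{27}$ has the form (4) with parameters $\sigma_k=\rho_k^{27}$, and $\int Z(x,y)^2dx$ is constant. It remains to prove finite forcibility.

With $s_{kl}=(\sigma_k^l+\sigma_k^{-l})/2$, we have
$$\frac1{1+Z^l(u,v)}=\text{const}_l\cdot\prod_{k=1}^d\big(s_{kl}-\cos(u_k-v_k)\big).$$
The $2^d$ sequences $l\mapsto\prod_{k\in S}s_{kl}$, for $S\subseteq[d]$, have distinct exponential growth rates. They are therefore linearly independent along the even $l\ge2$, and also along the odd $l\ge3$. Consequently, each $\cos(u_k-v_k)$ is a finite linear combination of the functions $1/(1+Z^l(u,v))$ with $l$ even. It is also such a combination with $l\ge3$ odd.

Let $G$ be a kernel on $\Omega_1\times\Omega_2$ with the same densities as $Z$ up to a large size. Regard it as a symmetric kernel on $\Omega_1\sqcup\Omega_2$. By (F4), $G^l(u,u)=Z^l(0,0)$ for the finitely many even $l$ that we need. Cauchy–Schwarz then gives $|G^l(u,v)|\le Z(0,0)<1$ for all the relevant $l\ge2$.

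Define $C_k(u,v)$ by the linear combinations above, with $G$ in place of $Z$. Use even $l$ when $u,v$ are on the same side, and odd $l$ otherwise. After clearing denominators, (F4) applies to polynomial identities involving the $C_k$. In particular, $C_k(u,u)=1$. Also, the determinant of $C_k$ on rows $(u,v_1,v_2)$ and columns $(u',v_1,v_2)$ vanishes, both for generic $u,u'$ and for $u'=u$.

The function $C_k(u,v)^2$ is uniformly within $1/8$ of a fixed polynomial in the $G^l(u,v)$. Its mean for $Z$ is $1/2$, so its mean over $\Omega_1^2$ is at most $3/4$. We can therefore fix generic $v_1,v_2$ with $|C_k(v_1,v_2)|<1$.

Choose unit vectors $\mathbf e_1,\mathbf e_2\in\mathbb R^2$ with inner product $C_k(v_1,v_2)$, and define $\phi(u)\in\mathbb R^2$ by $\langle\phi(u),\mathbf e_j\rangle=C_k(u,v_j)$. The determinant identities give $C_k(u,u')=\langle\phi(u),\phi(u')\rangle$ and $|\phi(u)|=1$. Hence
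$$C_k(u,u')=\cos\big(\vartheta_k(u)-\vartheta_k(u')\big)$$
for a measurable map $\vartheta=(\vartheta_1,\dots,\vartheta_d)$ to the torus.

The product formula (4), for $Z$ and for $Z^2$, is again a polynomial identity after clearing denominators. It gives $G(x,y)=Z(\vartheta(x),\vartheta(y))$ on $\Omega_1\times\Omega_2$, and $G^2(u,v)=Z^2(\vartheta(u),\vartheta(v))$ on each $\Omega_j^2$. If $\mu$ is the distribution of $\vartheta$ on $\Omega_j$, then
$$0=\iint_{\Omega_j^2}G^2(u,v)=\sum_{n\ne0}\ \prod_k\sigma_k^{2|n_k|}\,|\hat\mu(n)|^2.$$
So $\mu$ is uniform. This proves (A3), and Theorem 3.1 gives the graph $H$.

For the approximation bound, let $x\in X_1$. Integrating the row of $x$ over $Y_j$ against $\chi_1(\lambda)e^{iy_k}$ returns a fixed nonzero multiple of $e^{i(x_j)_k}$. Hence the points of $X_1$ whose rows lie in a given $L^1$-ball of radius $\delta$ have measure $O_d(\delta^{3d})$. If an $n$-step graphon is within $\delta$ of $W_{T_d}$, then by Markov's inequality half of $X_1$ is covered by $n$ such balls of radius $O(\delta)$. Thus $n\delta^{3d}$ is bounded below. ∎

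*Proof of Theorem 4.2.* Place rescaled copies of $W'/2$ on the two diagonal quadrants of $[0,1]^2$, and of $-W'/2$ on the other two. This kernel has zero marginals. Approximate it in $L^1$ by a symmetric step kernel $T$ with $n\ge2$ equal steps, rational entries in $[-1,1]$, zero row sums and rank $n-1$. This is possible because such matrices are dense among the symmetric matrices with zero row sums and entries in $(-1,1)$.

Conditions (A1) and (A2), and the second part of (A3), are immediate. Let $G$ have the same densities as $Z=T^{27}$ up to a large size. We argue as in [LSo]. By (F4), the entries of $G$, and the squared $L^2$-distances between its rows, lie in the same finite sets as for $Z$. So the indicator that two rows coincide is a polynomial in rooted densities.

The $n$ rows of $Z$ are distinct, since its null space consists of the constants. By (F4) again, $G$ has $n$ classes of equal rows, each of measure $1/n$, and likewise for columns. The probability that a random $n\times n$ sample equals the matrix of $Z$ is a combination of densities, so it is positive for $G$. Thus $G$ equals $Z$ up to permuting its row classes and its column classes.

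So $T$ is admissible. Theorem 3.1 and formula (1) complete the proof. ∎
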